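# Multi-Class Margin Bounds without the Number of Classes, via One-Class Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-class example can be rewritten as a bag of pairwise comparisons. Margin bounds obtained this way pay a logarithm of the bag size, that is, of the number of classes. We show that a suitable learner avoids this cost for every class of score functions. With probability at least \(1-\delta\), its classification error from \(m\) examples is at most

\[
L_\rho+C\sqrt{\frac{L_\rho\,(N_\rho+\ln(e/\delta))}{m}}+C\,\frac{d_\rho+\ln(e/\delta)}{m}.
\]

Here \(L_\rho\) is the best \(\rho\)-margin error in the class, \(N_\rho\) is its margin Natarajan dimension, and \(d_\rho\), assumed finite, is a margin dimension of single comparisons. The bound contains neither the number of classes nor a logarithm of \(m\). Its square-root term is optimal for each class with \(N_\rho\ge2\), when \(L_\rho\le1/4\), \(\delta\le1/16\) and \(m\) is large enough. The proof also removes the logarithmic factors from the general agnostic multi-class sample complexity. The learner is randomized and improper, and we make no claim about its running time. To avoid measurability questions, we work with countable instance and label sets.

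## 1 Introduction

Margin bounds explain why classifiers with very many parameters can generalize. In multi-class learning (MCL), the margin involves a maximum over all competing labels. A central question is what this maximum costs when the number \(k\) of labels is large.

Suehiro [22] approached the question through one-class multiple-instance learning (OCMIL). An example \((x,y)\) becomes a bag of \(k-1\) instances, one for each comparison of \(y\) with a rival label. The example has a large margin exactly when the whole bag is scored as clearly negative. Known Rademacher bounds for bags then give a logarithmic dependence on \(k\) for linear scores.

We keep this reformulation and change the second step. Rademacher complexity does not distinguish one-class from two-class problems, so it cannot use the fact that all bags have the same label. A vote over random half-samples can use it. If the vote fails on a negative bag, one instance witnesses the failure, and that instance is the same for all voters. Only the complexity of single instances then matters. This idea comes from recent work on adversarially robust learning [18, 14], and we prove a margin version of it.

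That argument handles noise-free data. Most of the paper is devoted to turning a noise-free leave-one-out bound into a risk bound at every noise level, without losing a logarithm.

Our contributions are the following. Throughout, instance and label sets are countable, and the learner is randomized, improper and not computationally efficient.

- We prove the bound in the abstract for every score class with \(d_\rho<\infty\) (Theorem 9). For the hypothesis class of Multi-class SVM, with weight norm \(\Lambda\) and input norm \(r\), both dimensions are at most \(16r^2\Lambda^2/\rho^2\), even when \(k=\infty\).
- We prove the same bound for every class of partial multi-class classifiers, with any noise-free leave-one-out bound in place of \(d_\rho\) (Theorem 8). With a theorem of Pabbaraju [20], this gives agnostic sample complexity \(O((N+\ln(e/\delta))/\varepsilon^2+d_{\rm DS}/\varepsilon)\) for total classes of Natarajan dimension \(N\) and DS dimension \(d_{\rm DS}\).
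- We show three limits to improvement (Proposition 11). The square-root term is optimal in the range given in the abstract. The scale in the definition of \(d_\rho\) cannot be enlarged. For some classes, learners that output a member of the class do pay \(\log k\).

## 2 Related works

### 2.1 MIL

Sabato and Tishby [21] showed that passing from instances to bags increases complexity logarithmically in the bag size. The bounds of [22] rest on estimates of this kind.

A perturbation set in robust learning is also a bag whose instances must all be classified correctly. Montasser [18] proved that bagging learns VC classes robustly with linear sample complexity. Hanneke and Shaeiri [14] obtained optimal VC rates by voting over random half-samples. We use the same vote, and claim no novelty for the case \(\rho=0\) of Theorem 1. With a positive margin, the VC dimension may be infinite and hypotheses may take values inside the margin. Our counting argument covers this case.

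### 2.2 Margin bounds for MCL

For linear scores, uniform bounds with logarithmic dependence on \(k\) and \(m\) appear in [17, 19]. Theorem 5.2 of [23] reduces this factor to \(\sqrt{\log k}\). Uniform bounds for general score classes also depend on \(k\) [12, 10]. Margin versions of the Natarajan dimension were introduced by Guermeur [12].

Daniely and Shalev-Shwartz [6] removed \(k\) for linear scores by sample compression. Their argument uses the linear structure and introduces logarithmic factors of its own.

### 2.3 Agnostic learning

For binary VC classes with best risk \(L\), the lower bound of order \(\sqrt{LN/m}\) is classical [8]. It was matched outside a low-noise range in [13], and at all noise levels in [9].

For multi-class problems, Cohen et al. [5] showed that the Natarajan dimension controls the leading term and that the noise-free complexity controls a lower-order term. Together with [20], this gives excess risk \(\sqrt{N/m}+d_{\rm DS}/m\) up to logarithmic factors. They build a finite cover, turn it into a list of labels by multiplicative weights, and learn inside the list. We follow that outline, but carry it out at every scale and relative to a preliminary classifier.

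We also borrow the following ideas:

- enumerating the possible noise-free subsamples [7, 16];
- the forward and backward martingale argument of [1];
- the exponential weights of boosting [11];
- chaining with one-sided covers, which Ashkezari and Ben-David [3] used for online learning.

## 3 Settings

### 3.1 Multi-class learning problem

Let \(\mathcal X\) and \(\mathcal Y\) be countable sets, with \(k=|\mathcal Y|\ge2\) possibly infinite. Countability is used only for measurability. Examples \((x,y)\) are drawn i.i.d. from an unknown distribution \(D\).

Following [2], a *partial classifier* is a map \(c:\mathcal X\to\mathcal Y\cup\{*\}\). It *fits* \((x,y)\) if \(c(x)=y\). Its risk is \(R(c)=\Pr_D[c(x)\ne y]\). A *classifier* is a partial classifier that never takes the value \(*\).

The *Natarajan dimension* of a class \(\mathcal C\) is the largest \(N\) for which there are \(x_1,\dots,x_N\) and labels \(y_i\neq y_i'\) such that every choice of one label from each pair is fitted by some \(c\in\mathcal C\).

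Let \(\mathcal H\) be a nonempty class of scores \(h:\mathcal X\times\mathcal Y\to\mathbb R\), and let \(\rho\ge0\). Define

\[
c_h(x)=y\quad\text{if}\quad h(x,y)-h(x,y')>\rho\ \text{ for all }y'\neq y,
\]

and \(c_h(x)=*\) if there is no such \(y\). Then \(R(c_h)\) is the \(\rho\)-margin error of \(h\). We write \(\mathcal C_\rho=\{c_h:h\in\mathcal H\}\) and \(L_\rho=\inf_hR(c_h)\). We denote the Natarajan dimension of \(\mathcal C_\rho\) by \(N_\rho\).

### 3.2 Leave-one-out bounds

A *rule* \(A\) maps each finite multiset \(T\) of examples to a classifier. Let \({\rm loo}(A,T)\) count the examples of \(T\) that are misclassified when \(A\) is trained on all the others.

Let \(\mathcal P\) be a family of multisets that is closed under deleting examples. We say that \(\mathcal P\) has *leave-one-out bound* \(d\) if some rule satisfies \({\rm loo}(A,T)\le d\) for all \(T\in\mathcal P\). For a class \(\mathcal C\), the term refers to the family of multisets fitted by a single member of \(\mathcal C\).

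### 3.3 Conventions and two standard inequalities

The letter \(C\) denotes a universal constant whose value may change. Ties in plurality votes are broken in a fixed way. A plurality vote errs only if at least half of the voters err.

Let \(X_1,\dots,X_n\in[0,1]\) be adapted random variables with conditional means \(p_1,\dots,p_n\). Each of

\[
\sum_tp_t\le2\sum_tX_t+2u,\qquad\qquad\sum_tX_t\le2\sum_tp_t+u\tag{1}
\]

holds with probability at least \(1-e^{-u}\). This follows from Markov's inequality, because the conditional means of \(e^{-X_t}\) and \(e^{X_t}\) are at most \(e^{-p_t/2}\) and \(e^{2p_t}\).

For real numbers \(0<a\le b\) and an integer \(0\le n\le b\), we also have

\[
\sum_{i\le a}\binom ni\le(eb/a)^a.\tag{2}
\]

## 4 One-class multiple-instance learning problem

### 4.1 Problem setting

Let \(\mathcal G\) be a class of real functions on a set \(\mathcal Z\). A *bag* is any subset of \(\mathcal Z\). As in [22], every bag is negative.

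**Definition 1.** The dimension \(d_\rho(\mathcal G)\) is the largest \(q\) for which there are \(z_1,\dots,z_q\in\mathcal Z\) with the following property. For every \(S\subseteq[q]\), some \(g\in\mathcal G\) satisfies \(g(z_i)<-\rho\) for \(i\in S\) and \(g(z_i)\ge0\) for \(i\notin S\).

This definition involves instances only. For \(\rho>0\), the dimension is at most the fat-shattering dimension \({\rm fat}_{\rho/2}(\mathcal G)\). For \(\rho=0\), it is a VC dimension.

### 4.2 Leave-one-out bound

**Theorem 1.** Let \(B_1,\dots,B_n\) be bags. Let \((S,g)\) be a finitely supported random pair, where \(S\) is a uniform subset of \([n]\) and \(g\in\mathcal G\) satisfies \(g<-\rho\) on \(\bigcup_{i\in S}B_i\). Call \(i\) *bad* if some \(z\in B_i\) has

\[
\Pr[g(z)\ge0\mid i\notin S]\ge1/2.
\]

Then at most \(40\,d_\rho(\mathcal G)\) indices are bad.

**Proof.** Let \(I\) be the set of bad indices, \(q=|I|\) and \(d=d_\rho(\mathcal G)\). Fix a witness \(z_i\in B_i\) for each \(i\in I\), and put

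\[
U=\{i\in I\setminus S:\ g(z_i)<0\}.
\]

Each \(i\in I\) belongs to \(U\) with probability at most \(1/4\). Hence \(U\) has entropy at most \(q\,H_2(1/4)\) bits, where \(H_2\) is the binary entropy function.

For \(i\in I\setminus U\), we have \(g(z_i)<-\rho\) if \(i\in S\), and \(g(z_i)\ge0\) otherwise. Given \(U\), the possible values of \(S\cap I\) therefore form a set system on \(I\setminus U\) of VC dimension at most \(d\).

Suppose that \(q>40d\). By Sauer's lemma, this system has at most \(2^{qH_2(1/40)}\) members. Since \(S\cap I\) has entropy \(q\),

\[
q\le q\bigl(H_2(1/4)+H_2(1/40)\bigr)<0.99\,q,
\]

which is a contradiction. ∎

## 5 Connection between OCMIL and MCL

We apply Theorem 1 twice, as summarized in Table 1.

**Table 1:** The two OCMIL reformulations.

| Problem | Instances | Bag of example \(i\) | Leave-one-out bound |
|---|---|---|---|
| Margin MCL | comparisons \((x,y,y')\) | \(\{(x_i,y_i,y'):y'\ne y_i\}\) | \(40d_\rho\) |
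| MCL with lists of size \(s\) and \(\Delta\ge N\) exceptions | sample positions | \(\{i\}\) | \(C\Delta\ln s\) |

### 5.1 Specialized OCMIL setting for score classes

For \(h\in\mathcal H\) and \(y\neq y'\), let \(g_h(x,y,y')=h(x,y')-h(x,y)\). For linear scores, this is the reformulation of [22]. We write \(d_\rho=d_\rho(\{g_h:h\in\mathcal H\})\). Comparing the definitions shows that \(N_\rho\le d_\rho\).

**Lemma 2.** The class \(\mathcal C_\rho\) has leave-one-out bound \(40d_\rho\).

**Proof.** For every multiset that can be fitted with margin \(\rho\), fix a score that fits it. Given a training sample that can be fitted, consider the scores attached to all its subsamples. At \(x\), predict a label \(y\) that beats each rival under more than half of these scores. At most one such label exists. In all remaining cases, predict arbitrarily.

Let \(T=((x_i,y_i))_{i\le n}\) be fitted by \(\mathcal C_\rho\), and let \(h_S\) be the score attached to the subsample indexed by \(S\). Apply Theorem 1 with the bags in Table 1 and \(g=g_{h_S}\). If the rule errs on the omitted example \(i\), some rival \(y'\) has \(g_{h_S}(x_i,y_i,y')\ge0\) for at least half of the sets \(S\not\ni i\). Thus \(i\) is bad. ∎

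### 5.2 Specialized OCMIL setting for lists

A *list* \(\mu\) assigns a set \(\mu(x)\subseteq\mathcal Y\) to each \(x\). Its size is \(|\mu|=\sup_x|\mu(x)|\).

Fix a class \(\mathcal C\) of Natarajan dimension \(N\). Let \(\mathcal P_{\mu,\Delta}\) consist of the multisets in which every example satisfies \(y\in\mu(x)\), and some \(c\in\mathcal C\) fits all but at most \(\Delta\) examples.

**Lemma 3.** Let \(|\mu|\le s\) with \(s\ge2\), and let \(\Delta\ge\max(N,1)\) be an integer. Then \(\mathcal P_{\mu,\Delta}\) has leave-one-out bound \(C\Delta\ln s\).

**Proof.** Given training examples and a test point, arrange all of them in a uniformly random order. Retain the labels of a uniformly random subset of the training examples. Complete these labels, if possible, to a labeling of the whole sequence that lies in \(\mathcal P_{\mu,\Delta}\). The completion is a fixed function of the ordered points, the retained positions and their labels. The rule predicts the label that the test point receives with probability above \(1/2\), if there is one.

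Let \(T=((x_i,y_i))_{i\le n}\in\mathcal P_{\mu,\Delta}\). Let \(V\) be the set of labelings of \((x_i)_{i\le n}\) that lie in \(\mathcal P_{\mu,\Delta}\). For \(v\in V\), define \(g_v(i)=-\mathbf 1[v_i=y_i]\). A random order and a uniform set \(S\subseteq[n]\) determine a completion \(v\). Conditionally on \(i\notin S\), its label \(v_i\) has exactly the distribution used by the rule when example \(i\) is omitted. Theorem 1, with singleton bags and \(\rho=0\), bounds the number of leave-one-out errors by \(40q\), where \(q=d_0(\{g_v:v\in V\})\).

It remains to bound \(q\), and we may assume that \(q\ge\Delta\). On \(q\) shattered positions, \(V\) has at least \(2^q\) restrictions. Each is specified by at most \(\Delta\) exceptional positions, their labels, and a labeling of the other positions that is fitted by \(\mathcal C\).

The Haussler–Long bound [15] states that a set of vectors of length at most \(q\), with at most \(s\) values per coordinate and Natarajan dimension at most \(N\), has at most \(\sum_{i\le N}\binom qis^{2i}\) members. With (2), this gives

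\[
2^q\le(eq/\Delta)^{2\Delta}s^{3\Delta}.
\]

Hence \(q\le C\Delta\ln s\). ∎

## 6 Connection between leave-one-out bounds and generalization risk

Let \(\mathcal C\) be a nonempty class of partial classifiers with leave-one-out bound \(d\) and Natarajan dimension \(N\). On a shattered set with uniformly random labels, each leave-one-out prediction errs with probability at least \(1/2\). So \(N\le2d\). After doubling \(d\), we may assume that \(N\le d\).

Fix \(u\ge1\), and put \(\bar d=d+u\) and \(\bar N=N+u\). For the analysis, fix \(c^*\in\mathcal C\), and call an example *clean* if \(c^*\) fits it. The learner does not know \(c^*\).

The plan is to construct, for each scale \(j\), a small set of classifiers containing one that is rarely wrong on clean examples. The dimension \(d\) is paid only when we construct lists. The sizes of the candidate sets depend on \(N\).

### 6.1 Learning from marked examples

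Given a rule \(A\), a block of \(n\) examples and a set \(U\subseteq[n]\), let \(T_t\) be the multiset of examples indexed by \(U\cap[t]\). Define \(\bar A(U)\) as the plurality vote of the classifiers \(A(T_{t-1})\) over \(n/2<t\le n\). The next lemma is the argument of [1], with marks added.

**Lemma 4.** Let \(A\) have leave-one-out bound \(a\) on \(\mathcal P\). Let \((x_i,y_i,\xi_i)_{i\le n}\) be i.i.d., with marks \(\xi_i\in\{0,1\}\), and let \(U=\{i:\xi_i=1\}\). With probability at least \(1-2e^{-u}\), either \(T_n\notin\mathcal P\) or

\[
\Pr_{(x,y,\xi)}\bigl[\xi=1,\ \bar A(U)(x)\ne y\bigr]\le16(a+u)/n.
\]

**Proof.** For \(n/2<t\le n\), let \(X_t=\xi_t\mathbf 1[A(T_{t-1})(x_t)\ne y_t]\). Its mean given the earlier triples is the probability \(p_t\) that a fresh example is marked and misclassified by \(A(T_{t-1})\). By (1), \(\sum p_t\le2\sum X_t+2u\).

Now condition on the multiset of all \(n\) triples, and reveal them in reverse order. In this filtration, exchangeability shows that \(X_t\) has conditional mean \({\rm loo}(A,T_t)/t\). If \(T_n\in\mathcal P\), these means sum to at most \(a\), and (1) gives \(\sum X_t\le2a+u\).

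Thus \(\sum p_t\le4(a+u)\). There are at least \(n/2\) voters, and the vote errs only if at least half of them do. ∎

### 6.2 Short lists at every scale

Define \({\rm miss}(\mu)=\Pr[(x,y)\text{ is clean and }y\notin\mu(x)]\).

**Lemma 5.** Given a classifier \(f\), a number \(\lambda\in(0,1]\) and \(m\) examples, one can construct lists \(\mu_1,\mu_2,\dots\) with \(|\mu_j|\le2^{501j}\) and the following property. If \(R(f)\le\lambda\), then with probability at least \(1-10e^{-u}\),

\[
{\rm miss}(\mu_j)\le\max\{\lambda2^{-j},\ 528\,\bar d/m\}\qquad\text{for all }j.
\]

**Proof.** Start with \(\mu_0(x)=\{f(x)\}\). Let \(K\) be the largest integer with \(264\,\bar d\,2^K/\lambda\le m\). If \(K\le0\), take every \(\mu_j\) equal to \(\mu_0\). Otherwise, we construct \(\mu_1\subseteq\dots\subseteq\mu_K\) and put \(\mu_j=\mu_K\) for \(j>K\). It suffices to prove \({\rm miss}(\mu_j)\le\lambda2^{-j}\) for \(j\le K\).

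At step \(j\), write

\[
\mu=\mu_{j-1},\qquad\varepsilon=\lambda2^{-j},\qquad v=u+K-j,\qquad n=\lceil32(d+v)/\varepsilon\rceil.
\]

We use two fresh blocks of \(n\) examples. Over all steps, this takes at most \(\sum_{j\le K}66(\bar d+K-j)2^j/\lambda\le m\) examples. By induction, \({\rm miss}(\mu)\le2\varepsilon\). Since \(\mu\supseteq\mu_0\), we also have \(\Pr[y\notin\mu(x)]\le\lambda\).

*First block.* Let \(E\) index the examples with \(y\notin\mu(x)\), and let \(U^*\subseteq E\) index the clean ones. By (1), except with probability \(2e^{-v}\), we have \(|E|\le3n\lambda\) and \(|U^*|\le5n\varepsilon\). With \(A\) the rule for \(\mathcal C\), form

\[
\mathcal F=\{\bar A(U):U\subseteq E,\ |U|\le5n\varepsilon\}.
\]

By (2), \(\ln|\mathcal F|\le5n\varepsilon\ln(2^je)\). By Lemma 4, except with probability \(2e^{-v}\), the member \(f^*=\bar A(U^*)\) satisfies

\[
\Pr[\text{clean},\ y\notin\mu(x),\ f^*(x)\ne y]\le\varepsilon/2.\tag{3}
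\]

*Second block.* Put \(\beta=(2^je)^{100}\), and give each member of \(\mathcal F\) weight one. Before example \(t\), let \(\nu_t(x)\) contain the labels predicted at \(x\) by at least a \(\beta^{-2}\) fraction of the total weight. If \(y_t\notin\mu(x_t)\cup\nu_t(x_t)\), multiply by \(\beta\) the weight of every member that predicts \(y_t\) at \(x_t\).

An update multiplies the total weight by at most \(1+1/\beta\). Except with probability \(e^{-v}\), there are at most \(3n\lambda\) updates. If \(M\) of them increase the weight of \(f^*\), then

\[
M\ln\beta\le\ln|\mathcal F|+3n\lambda/\beta\le6n\varepsilon\ln(2^je).
\]

So \(M\le0.06\,n\varepsilon\). By (1), except with probability \(e^{-v}\),

\[
\sum_{t\le n}\Pr\bigl[f^*(x)=y,\ y\notin\mu(x)\cup\nu_t(x)\bigr]\le2M+2v\le n\varepsilon/4.
\]

Obtain \(\mu_j(x)\) by adding to \(\mu(x)\) the labels that lie in at least half of the sets \(\nu_t(x)\). This adds at most \(2\beta^2\le2^{500j}\) labels. It also gives \(\Pr[f^*(x)=y,\ y\notin\mu_j(x)]\le\varepsilon/2\). Together with (3), we get \({\rm miss}(\mu_j)\le\varepsilon\).

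The total failure probability is at most \(\sum_{j\le K}6e^{-(u+K-j)}\le10e^{-u}\). ∎

### 6.3 A preliminary classifier

**Lemma 6.** Let \(m\ge\bar d\). From \(2m\) examples, one can compute a classifier \(f_\circ\) and a number \(\lambda\in(0,1]\) such that, with probability at least \(1-Ce^{-u}\),

\[
R(f_\circ)\le\lambda\le C\bigl(R(c^*)+\bar d/m\bigr).
\]

**Proof.** We first show how to halve an upper bound on the risk. Let \(j_0\) be a constant chosen below. Suppose that \(R(f)\le\alpha\le1\) and \(R(c^*)\le\varepsilon:=\alpha2^{-j_0}\).

From \(\lceil528\,\bar d/\varepsilon\rceil\) examples, Lemma 5 gives a list \(\mu\) with \(|\mu|\le2^{501j_0}\) and \({\rm miss}(\mu)\le\varepsilon\). Hence \(\Pr[y\notin\mu(x)]\le2\varepsilon\).

Draw \(n=\lceil\bar d/\varepsilon\rceil\) new examples, and mark those with \(y\in\mu(x)\). By (1), at most \(\Delta=\lceil3n\varepsilon\rceil\) are not clean, so the marked sample lies in \(\mathcal P_{\mu,\Delta}\). Lemmas 3 and 4 give a classifier of risk at most

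\[
2\varepsilon+C(\Delta j_0+u)/n\le Cj_02^{-j_0}\alpha.
\]

Fix \(j_0\) so that this is at most \(\alpha/2\). The step uses at most \(C_0\bar d/\alpha\) examples, for a constant \(C_0\ge1\), and fails with probability at most \(Ce^{-u}\).

Let \(K\ge0\) be the largest integer with \(2C_0\bar d\,2^K\le m\), or \(K=0\) if there is none. Start from any classifier \(f_0\). For \(j=1,\dots,K\), obtain \(f_j\) by applying the step to \(f_{j-1}\), with \(\alpha=2^{1-j}\) and with \(u+K-j\) in place of \(u\). This uses at most \(m\) examples.

Let \(j^*\) be the largest \(j\in\{0,\dots,K\}\) with \(R(c^*)\le2^{-j-j_0}\), or zero if there is none. With probability at least \(1-Ce^{-u}\),

\[
R(f_{j^*})\le2^{-j^*}\le C\bigl(R(c^*)+\bar d/m\bigr).
\]

On the other \(m\) examples, compute the empirical risks \(\widehat R(f_j)\), and set

\[
\lambda_j=2\widehat R(f_j)+2(\bar d+K-j)/m.
\]

Note that \(\bar d+K-j^*\le\bar d\,2^{K-j^*}\le m2^{-j^*}\). So by (1), with probability at least \(1-Ce^{-u}\), we have \(R(f_j)\le\lambda_j\) for all \(j\), and \(\lambda_{j^*}\le8\cdot2^{-j^*}\). Choose \(j\) to minimize \(\lambda_j\), and return \(f_\circ=f_j\) and \(\lambda=\min(1,\lambda_j)\). ∎

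### 6.4 Small sets of candidates

Next we boost on the clean examples. The learner has to guess which examples boosting would select. It needs to guess only among those on which an earlier round erred. The cost of guessing is therefore independent of \(\lambda\), which avoids a factor \(\ln(1/\lambda)\).

**Lemma 7.** Let \(j\ge1\), \(\lambda\in(0,1]\) and \(|\mu|\le2^{501j}\). From at most \(27\cdot4^j\bar N/\lambda\) examples, one can construct a nonempty set \(\mathcal F\) of classifiers with \(\ln|\mathcal F|\le Cj^5\bar N\) and the following property. If \(R(c^*)\le\lambda\), then with probability at least \(1-5je^{-u-j}\), some \(f\in\mathcal F\) satisfies

\[
\Pr[\text{clean},\ y\in\mu(x),\ f(x)\ne y]\le C\lambda2^{-j}.
\]

**Proof.** Put

\[
v=u+j,\qquad M=N+v\le2j\bar N,\qquad W=3^j,\qquad n=\lceil WM/\lambda\rceil.
\]

We use \(j\) independent blocks of \(n\) examples. Their total size is at most \(4j^23^j\bar N/\lambda\le27\cdot4^j\bar N/\lambda\). Attach to each example an independent uniform number \(\theta\in\{0,\dots,W-1\}\). Let \(A\) be the rule of Lemma 3 for \(\Delta=\lceil5M\rceil\).

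*An ideal run.* We first define classifiers \(f_1,\dots,f_j\) using \(c^*\). Let \(e_t(x,y)\) count the errors of \(f_1,\dots,f_t\) on \((x,y)\), and set

\[
\omega_t(x,y)=\mathbf 1[\text{clean},\ y\in\mu(x)]\cdot\bigl(\min\{9^{e_t(x,y)},W\}-1\bigr).
\]

In particular, \(\omega_0=0\). In block \(t\), an example receives a *public* mark if \(y\in\mu(x)\) and \(\theta=0\). It receives a *hidden* mark if \(1\le\theta\le\omega_{t-1}(x,y)\). Let \(P_t\) and \(U_t\) be the corresponding index sets, and define \(f_t=\bar A(P_t\cup U_t)\).

Condition on the earlier blocks. The examples and marks in block \(t\) are then i.i.d. An example that is not clean can only receive a public mark. By (1), the number of such marked examples is at most \(2n\lambda/W+v\le\Delta\).

Lemmas 3 and 4 now show that a fresh example is marked and misclassified by \(f_t\) with probability at most \(C_1j\lambda/W\), for a constant \(C_1\ge1\). Multiplying by \(W\), we obtain

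\[
\mathbb E\bigl[(\mathbf 1[y\in\mu(x)]+\omega_{t-1})\,\mathbf 1[f_t(x)\ne y]\bigr]\le C_1j\lambda.\tag{4}
\]

An error on a clean example with \(y\in\mu(x)\) increases its weight by at most \(8(1+\omega_{t-1})\). Summing (4) over rounds gives, for \(t\le j\),

\[
\mathbb E\,\omega_t\le8C_1j^2\lambda,\qquad\Pr[y\in\mu(x),\ e_t\ge1]\le C_1j^2\lambda.\tag{5}
\]

If the plurality vote of \(f_1,\dots,f_j\) errs on a clean example with \(y\in\mu(x)\), then \(e_j\ge j/2\), and so \(\omega_j=W-1\). By (5), this has probability at most

\[
8C_1j^2\lambda/(3^j-1)\le C\lambda2^{-j}.
\]

*Guessing the hidden marks.* Let \(E_t\) index the examples of block \(t\) with \(y\in\mu(x)\) and \(e_{t-1}\ge1\). Then \(U_t\subseteq E_t\). Put \(Z=33C_1j^2M\). By (5) and (1), we have \(|U_t|\le Z\) and \(|E_t|\le ZW\). Each round has used five exceptional events, each of probability at most \(e^{-v}\).

The learner knows \(P_t\), and can compute \(E_t\) from the earlier classifiers. At round \(t\), it branches over all \(U\subseteq E_t\) with \(|U|\le Z\), and continues with \(\bar A(P_t\cup U)\). On a branch where \(|E_t|>ZW\), it uses only \(U=\emptyset\).

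Let \(\mathcal F\) contain the final plurality vote of each branch. Outside the exceptional events, the ideal run is one of the branches. By (2), we always have

\[
\ln|\mathcal F|\le jZ\ln(eW)\le Cj^5\bar N.\qquad∎
\]

### 6.5 Generalization bounds

**Theorem 8** (General classes). Let \(\mathcal C\) be a nonempty class of partial classifiers with leave-one-out bound \(d<\infty\) and Natarajan dimension \(N\). For every \(m\ge1\) and \(\delta\in(0,1)\), there is a randomized learner using \(m\) examples with the following property. For every distribution, with \(L=\inf_{c\in\mathcal C}R(c)\), its output satisfies

\[
R(\hat f)\le L+C\sqrt{\frac{L\,(N+\ln(e/\delta))}{m}}+C\,\frac{d+\ln(e/\delta)}{m}
\]

with probability at least \(1-\delta\). The learner does not need to know \(L\).

**Proof.** We use \(5m\) examples and allow failure probability \(Ce^{-u}\). Rescaling \(m\) and taking \(u=\ln(C/\delta)\) then gives the statement. We may assume that \(m\ge\bar d\), since otherwise the bound is trivial. Choose \(c^*\) with \(R(c^*)\le L+1/m\).

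*Candidates.* Use \(2m\) examples to obtain \(f_\circ\) and \(\lambda\) from Lemma 6. Let \(J\) be the largest integer with \(27\cdot4^J\bar N/\lambda\le m\). If \(J<1\), output \(f_\circ\), whose risk is at most \(\lambda<108\bar N/m\). Otherwise, put \(\tau=\sqrt{\lambda\bar N/m}\). Then

\[
\lambda2^{-J}\le C\tau,\qquad2^J\bar N/m\le\tau.\tag{6}
\]

Use \(m\) new examples to obtain the lists \(\mu_j\) of Lemma 5 from \(f_\circ\) and \(\lambda\). Use another \(m\) examples to apply Lemma 7 to each \(\mu_j\) with \(j\le J\). The same examples may serve for all \(j\). Call the resulting sets \(\mathcal F_j\), and add \(f_\circ\) to \(\mathcal F_1\).

If \(R(c^*)\le\lambda\), then with probability at least \(1-Ce^{-u}\) there are \(f_j^*\in\mathcal F_j\) such that

\[
b_j:=\Pr[\text{clean},\ f_j^*(x)\ne y]\le C\bigl(\lambda2^{-j}+\bar d/m\bigr),\qquad1\le j\le J.\tag{7}
\]

*Selection.* A *chain* is a sequence \((f_1,\dots,f_q)\) with \(1\le q\le J\) and \(f_j\in\mathcal F_j\). Let \(\ell_j\) be the zero-one loss of \(f_j\), let \(\ell_0=0\), and put \(X_j=\ell_j-\ell_{j-1}\). With the convention \(|\mathcal F_0|=1\), define

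\[
\eta_j=2^{j/2-J-2}\le1/4,\qquad G_j=\ln(|\mathcal F_{j-1}||\mathcal F_j|)+u+j\le Cj^5\bar N.
\]

Write \(\widehat{\mathbb E}\) for the average over the last \(m\) examples. The learner outputs the last classifier of a chain that minimizes

\[
Q=\sum_{j\le q}\left(\widehat{\mathbb E}\bigl[X_j+\eta_j|X_j|\bigr]+\frac{G_j}{\eta_jm}\right).
\]

For \(|a|\le1/4\), we have \(e^{-a-a^2}\le1-a\) and \(e^{a+a^2}\le1+a+3a^2\). Apply these with \(a=\eta_jX_j\), noting that \(X_j^2=|X_j|\). Markov's inequality and a union bound over all \(j\) and all pairs \((f_{j-1},f_j)\) show that, with probability at least \(1-2e^{-u}\),

\[
\mathbb EX_j\le\widehat{\mathbb E}\bigl[X_j+\eta_j|X_j|\bigr]+\frac{G_j}{\eta_jm}\le\mathbb EX_j+3\eta_j\mathbb E|X_j|+\frac{2G_j}{\eta_jm}.
\]

By (6), \(\sum_jG_j/(\eta_jm)\le C\tau\sum_jj^52^{-j/2}\le C\tau\). Hence every chain satisfies

\[
R(f_q)\le Q\le R(f_q)+3\sum_{j\le q}\eta_j\mathbb E|X_j|+C\tau.\tag{8}
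\]

*A good chain.* We now exhibit a chain with \(Q\le R(c^*)+C\tau+C\bar d/m\).

If \(R(c^*)>\lambda\), the chain \((f_\circ)\) has this property by (6) and (8), since \(R(f_\circ)\le\lambda\).

Otherwise, take \((f_1^*,\dots,f_q^*)\), where \(q\) is the first index with \(R(f_q^*)\le R(c^*)\), or \(q=J\) if there is none. Put \(\Gamma=\max\{0,R(c^*)-R(f_q^*)\}\). In both cases,

\[
R(f_q^*)\le R(c^*)-\Gamma+b_J.
\]

Let \(\ell^*\) be the zero-one loss of \(c^*\). Then \(\mathbb E|\ell_0-\ell^*|\le\lambda\), and for \(j\ge1\),

\[
\mathbb E|\ell_j-\ell^*|=2b_j+R(c^*)-R(f_j^*).
\]

This is at most \(2b_j\) for \(j<q\), and at most \(2b_q+\Gamma\) for \(j=q\). By (7) and the triangle inequality,

\[
\mathbb E|X_j|\le C(\lambda2^{-j}+\bar d/m)+\Gamma\,\mathbf 1[j=q].
\]

Substitute these bounds into (8). We have \(\sum_j\eta_j\le1\) and \(\sum_j\eta_j\lambda2^{-j}\le C\tau\), so

\[
Q\le R(c^*)-(1-3\eta_q)\Gamma+C\tau+C\bar d/m\le R(c^*)+C\tau+C\bar d/m.
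\]

By the first inequality in (8), the same bound holds for \(R(\hat f)\). Finally, Lemma 6 and \(\bar N\le\bar d\) give \(\tau\le C\sqrt{L\bar N/m}+C\bar d/m\). ∎

**Theorem 9** (Margin bound). Let \(\rho\ge0\), and let \(\mathcal H\) be a score class with \(d_\rho<\infty\). For every \(m\ge1\) and \(\delta\in(0,1)\), there is a randomized learner such that, for every distribution, with probability at least \(1-\delta\),

\[
R(\hat f)\le L_\rho+C\sqrt{\frac{L_\rho\,(N_\rho+\ln(e/\delta))}{m}}+C\,\frac{d_\rho+\ln(e/\delta)}{m}.
\]

**Proof.** Apply Theorem 8 to \(\mathcal C_\rho\), with the leave-one-out bound of Lemma 2. ∎

Both dimensions can be bounded through the Rademacher complexity of the scalar class \(\mathcal H\), with one label per point. With \(\sigma_i\) independent uniform signs, let

\[
\mathfrak R_n(\mathcal H)=\sup_{(x_i,y_i)_{i\le n}}\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i\le n}\sigma_ih(x_i,y_i).
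\]

**Corollary 10.** Let \(\rho>0\). If \(\mathfrak R_n(\mathcal H)<\rho/4\), then \(N_\rho\le d_\rho<n\). In particular, let \(h(x,y)=\langle w_y,x\rangle\), with \(\sum_y\|w_y\|^2\le\Lambda^2\) and \(\|x\|\le r\). Then Theorem 9 holds with both dimensions replaced by \(16r^2\Lambda^2/\rho^2\).

**Proof.** Suppose that comparisons \(z_1,\dots,z_n\) are shattered as in Definition 1. For each sign vector \(\sigma\), some \(h\) has \(\sigma_i(g_h(z_i)+\rho/2)\ge\rho/2\) for all \(i\). Average over \(i\) and \(\sigma\). Since \(g_h\) is a difference of two scores, we get \(\rho/2\le2\mathfrak R_n(\mathcal H)\). For the linear class, \(\mathfrak R_n(\mathcal H)\le r\Lambda/\sqrt n\). ∎

## 7 Comparison with the existing bounds

### 7.1 Comparison with the upper bounds

For the Multi-class SVM class, the uniform bounds in [22, 17, 23] give an excess term \(r\Lambda/(\rho\sqrt m)\), multiplied by a factor of at least \(\sqrt{\log k}\). Corollary 10 has no such factor. For fixed \(\delta\) and \(\rho\le r\Lambda\), its excess term decreases to order \(r^2\Lambda^2/(\rho^2m)\) as \(L_\rho\to0\). Unlike the compression argument of [6], it extends to arbitrary score classes.

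The guarantees are of different kinds. The uniform bounds apply to every member of the class, including the SVM solution. Ours applies to one learner, and compares its classification error with the best margin error.

For a class of total classifiers, Pabbaraju [20] proved that the one-inclusion density is at most the DS dimension. The one-inclusion rule [6] therefore has leave-one-out bound \(O(d_{\rm DS})\). With this result, Theorem 8 gives risk at most \(L+\varepsilon\) from

\[
m=O\!\left(\frac{L\,(N+\ln(e/\delta))}{\varepsilon^2}+\frac{d_{\rm DS}+\ln(e/\delta)}{\varepsilon}\right)
\]

examples. This removes the logarithmic factors from the bound of [5, 20] and adds the factor \(L\). For two labels, it recovers the rate of [9].

### 7.2 Comparison with lower bounds

The three parts below adapt constructions from [8], [4] and [6], respectively.

**Proposition 11.**

1. Let \(\mathcal C\) be any partial class with \(2\le N<\infty\). Let \(\delta\le1/16\), \(u=\ln(1/\delta)\) and \((N+u)/m\le L\le1/4\). For every learner, there is a distribution with best risk \(L\) such that, with probability greater than \(\delta\),
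\[
R(\hat f)\ge L+\tfrac1{64}\sqrt{L(N+u)/m}.
\]
2. Let \(\rho>0\) and \(\gamma>\rho/2\). There is a score class with \({\rm fat}_\gamma(\{g_h\})\le1\) that is not PAC learnable, even over distributions with \(L_\rho=0\).
3. For arbitrarily large \(k\), there is a score class with \(d_\rho\le2\) and the following property. Every learner that outputs a member of \(\mathcal C_\rho\) from \(m\le\frac14\log_2k\) examples has expected risk at least \(1/3\) on some distribution with \(L_\rho=0\).

**Proof.** *Part 1.* Put

\[
V=N-1,\qquad\alpha=\sqrt{\frac{V+u}{256Lm}},\qquad p=\frac{2L}{1-\alpha}\le4L.
\]

Give one shattered point mass \(1-p\) and a fixed label from its pair. Give each of the other \(V\) points mass \(p/V\). At each of them, favor a uniformly chosen label of its pair, giving it probability \((1+\alpha)/2\) and the other label the rest. The Bayes risk is \(L\), and it is attained in \(\mathcal C\). If the learner misses \(Z\) of the favored labels, its excess risk is at least \(p\alpha Z/V\).

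Let \(P\) be the joint law of the favored labels, the sample and the learner's output. Let \(P_0\) be the corresponding law when the sample labels at these \(V\) points are unbiased. The KL divergence in either direction is at most \(\kappa=mp\alpha^2\le(V+u)/64\). Under \(P_0\), the variable \(Z\) stochastically dominates a \({\rm Bin}(V,1/2)\) variable. We use the inequality \(P_1(E)\ln(1/P_2(E))\le{\rm KL}(P_1\|P_2)+\ln2\).

- If \(V\le8u\), then \(P_0(Z\ge V/4)\ge1/2\) gives \(\ln(1/P(Z\ge V/4))\le2\kappa+\ln4<u\).
- If \(V>8u\), then \(P_0(Z<V/4)\le e^{-V/8}\) gives \(P(Z<V/4)\le8(\kappa+\ln2)/V<1/2\).

Thus, for some choice of favored labels, \(Z\ge V/4\) with probability greater than \(\delta\). The excess risk is then at least \(L\alpha/2\), which proves the claim.

*Part 2.* Brukhim et al. [4] construct a class of classifiers on countable sets that has Natarajan dimension one and is not PAC learnable. Choose \(a\) with \(\rho<a<2\gamma\), and represent each member \(c\) by the score \(a\mathbf 1[c(x)=y]\). Then \(\mathcal C_\rho\) is the original class.

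The comparisons take values in \(\{-a,0,a\}\). A gap of \(2\gamma\) can only separate \(-a\) from \(a\). So \(\gamma\)-shattering implies Natarajan shattering.

*Part 3.* Let \(\mathcal X=[n]\), with \(n\) even. The labels are \(0\) and the subsets \(A\subseteq[n]\) of size \(n/2\), so \(k\le2^n\). Fix \(a>\rho\). Let \(h_A(x,0)=a\) and \(h_A(x,A)=2a\mathbf 1[x\in A]\), and let all other scores be zero. Then \(c_{h_A}\) predicts \(A\) on \(A\) and \(0\) elsewhere.

On any fixed comparison, all but at most two hypotheses agree. Shattering \(q\) comparisons requires \(2^{q-1}\) hypotheses on each side of the first one. Hence \(d_\rho\le2\).

Choose \(A\) uniformly, and let \(D\) be uniform on its complement, with label \(0\). After \(m\le n/4\) examples, every point lies outside \(A\) with posterior probability at least \((n/2-m)/(n-m)\ge1/3\). The output \(c_{h_{\hat A}}\) has risk \(|\hat A\setminus A|/(n/2)\), whose expectation is therefore at least \(1/3\). ∎

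The second term of Theorem 9 is necessary in the worst case, by the noise-free lower bound for binary VC classes [8]. We do not claim that it is tight for each individual score class.

## 8 Discussion

### 8.1 Non-linear case

Corollary 10 requires neither linearity nor convexity. Any bound that makes the scalar Rademacher complexity smaller than \(\rho/4\) at one sample size gives a multi-class guarantee at all sample sizes. For kernel scores \(\langle w,\Psi(x,y)\rangle\) with \(\|w\|\le\Lambda\) and \(\|\Psi(x,y)\|\le r\), we again have \(d_\rho\le16r^2\Lambda^2/\rho^2\). This covers structured prediction under the zero-one loss, with infinitely many outputs.

### 8.2 Scope of the technique

Our argument needs independent bags that are completely observed. The top-rank reformulation in [22] does not meet this condition. Its bags contain only the sampled negatives, while its risk involves the entire negative support.

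In fact, Theorem 3 of [22] cannot hold without a further assumption. On the real line, let all positives equal \(1\). Let a negative equal \(1\) with probability \(\varepsilon>0\), and \(0\) otherwise. The score \(h(x)=x\) has true top-rank risk one. With \(n\) sampled negatives, its empirical risk at margin one is zero with probability at least \(1-n\varepsilon\), for arbitrarily small \(\varepsilon\). None of our results uses that theorem.

## 9 Conclusion

Rewriting multi-class examples as one-class bags leads to a risk bound with no dependence on the number of classes, for every score class with finite \(d_\rho\). Its square-root term is governed by the margin Natarajan dimension, and is optimal in the range of Proposition 11.

Our learner enumerates many subsamples, and its constants are large. It remains open whether polynomially many calls to a margin-error minimizer can achieve the same bound.
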